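\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}

\title{Opportunistic Scheduling by Lottery: How Many Packets to Send, and the Price of Whittle's Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study queues with Poisson arrivals and independent Markov fading that share a wireless channel. The cost is linear in the backlogs and is a convex function $f$ of the number of packets sent. Whittle's relaxation splits this problem into single user problems and gives a lower bound on the cost. We convert its solution into a feasible policy: users that wish to transmit enter a lottery, and the winner scales up its transmission in proportion to the number of tickets. The guarantees do not depend on the number of users, the buffer sizes or the memory of the channels. They are stated with half a packet added to every backlog, and some such allowance is necessary. Let $B=\sup_z\E f(Pz)/f(z)$, where $P$ is Poisson with mean one. If $B$ is finite, the policy is within a factor $B+O(\log^2 2B)$ of Whittle's bound, and within $6.2$ for quadratic energy. No policy can guarantee a factor below $B$. With $K$ channels, the best possible factor is $1+\Theta(1/\sqrt K)$ for every nonlinear $f$ with finite $B$, and is infinite when $B$ is infinite, as for $f(z)=2^z-1$. We also show that the packet rule of Borkar, Kasbekar, Pattathil and Shetty, whose analysis they left open, can exceed the optimal cost by an arbitrarily large factor, even for one user with quadratic energy.
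\end{abstract}

\section{Introduction}

A wireless scheduler has to keep both \emph{delay} and \emph{energy consumption} low, and it makes two decisions in every time slot: who transmits, and how many packets are sent. Energy is a convex function of the transmission rate and depends on a fading channel, so each user would like to spread its packets over many good slots. The other users compete for the same slots. The exact dynamic program for this problem has a state space that is exponential in the number of users.

Borkar, Kasbekar, Pattathil and Shetty~\cite{BKPS} approached it as a restless bandit problem in which the active arm has a further control. They used Whittle's relaxation~\cite{Whittle}, which imposes the channel constraint only on average, to obtain one small problem per user. The user to be served is chosen by its Whittle index. It sends the number of packets that would be optimal if every transmission were charged a price given by that index. They argued that a user who is often denied the channel ought to send more when it is served, and posed the analysis of their rule as an open problem. Behind this lies a more basic question: \emph{how much is lost by planning for each user separately, and how should a user make up for the slots that it does not get?}

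We answer this question for any number of heterogeneous users with Poisson arrivals and independent finite-state Markov channels. In our policy, each user runs its relaxed policy on a virtual queue. When the virtual queue sends a batch, the user buys a random number of lottery tickets. If $T$ tickets are in play, the winner sends slightly more than $T$ times its batch. We measure costs after adding half a packet to every mean backlog, and put $B=\sup_z\E f(Pz)/f(z)$, where $f$ is the energy function and $P$ is Poisson with mean one. For $f(z)=z^r$ this is the Bell number $\E P^r$, which equals $2,5,15$ for $r=2,3,4$. Our results are the following.

\begin{itemize}
\item With one channel and finite $B$, the policy costs at most $B+O(\log^22B)$ times Whittle's bound, and at most $6.2$ times this bound if $f(z)=z^2$. These factors hold separately for the energy and the backlog of every user. The energy factor can be brought arbitrarily close to $B$ at the expense of a larger constant backlog factor.
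\item The factor $B$ is necessary for every convex $f$, even for identical users with two-state channels, and whatever constant factor is allowed in the backlog.
\item If $K$ users may transmit per slot and $B$ is finite, a variant of the policy is within a factor $1+c/\sqrt K$ of Whittle's bound, where $c$ depends on $B$ alone. This order is the best possible for every nonlinear $f$. If $B$ is infinite, the ratio of the optimal cost to Whittle's bound is unbounded for every $K$.
\item The policy of~\cite{BKPS} has no such guarantee. Its ratio to the optimal cost is unbounded already for one user with quadratic energy, because of its packet rule.
\end{itemize}

Without an allowance such as the half packet, the ratio of the optimal cost to Whittle's bound is unbounded for every $f$ when there is one channel. If the arrival rates are bounded below, the allowance can be absorbed into the constant, and for finite $B$ our policy is a constant-factor approximation in the usual sense.

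We turn to earlier work. The tradeoff between energy and delay over a fading channel goes back to Berry and Gallager~\cite{BG}. Neely~\cite{Neely} gave multiuser policies that approach the minimum energy with nearly the best order of growth of the delay, and Huang and Neely~\cite{HN} analyzed Max-Weight type policies under Markov dynamics. These results concern a fixed system, and their constants depend on its size and statistics. Another scheduler built from single user problems appears in~\cite{SKB}.

General restless bandits are PSPACE-hard~\cite{PT}, and indexability does not ensure that the Whittle index policy performs well~\cite{Ghosh}. Most positive results let the number of active arms grow in proportion to the number of arms~\cite{WW,KAL,GGY,HXCW,ZHW}. In that regime a gap of order $1/\sqrt K$ is known even for heterogeneous arms~\cite{ZHW}, and faster rates are known for non-degenerate instances~\cite{GGY}. The constants depend on the dynamics of the arms, and the bounds are not informative for one channel. Constant factors with one active arm are known for monotone bandits~\cite{GMS} and for age of information~\cite{Kadota}. Neither class includes rate control over observed Markov channels. We know of no earlier guarantee for the problem of~\cite{BKPS} that is uniform in the number of users and in the channel statistics.

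Several of our tools are borrowed. Running the relaxed policy on virtual copies of the arms is the idea behind the follow-the-virtual-advice policy of Hong, Xie, Chen and Wang~\cite{HXCW}. The lottery is a form of the fair contention resolution of Feige and Vondr\'ak~\cite{FV}. Poisson variables and Bell numbers govern randomized rounding for static problems with convex costs, as shown by Bampis et al.~\cite{Bampis} and by Makarychev and Sviridenko~\cite{MS}. This is the closest precedent for our energy bound. In those problems, all requests for a resource are served. Here the losers are not served, and they may have to wait arbitrarily long for an equally good channel. The main new step, Lemma~\ref{lem:backlog}, bounds the resulting backlog without any mixing assumption. It combines Kingman's inequality~\cite{Kingman} with a second moment bound similar to those used for age of information~\cite{Kadota}.

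Section~\ref{sec:model} sets up the model and the relaxation. Section~\ref{sec:virtual} proves the backlog estimate, and Section~\ref{sec:lottery} presents the policies and their guarantees. Section~\ref{sec:tight} gives the lower bounds. Section~\ref{sec:whittle} analyzes the policy of~\cite{BKPS}, and Section~\ref{sec:concl} lists what remains open.

\section{Model, Problem Formulation and Background}
\label{sec:model}

There are $L$ users, of which at most $K$ may transmit in a slot. The model of~\cite{BKPS} has $K=1$. User $i$ has a buffer of size $M^i\in\{1,2,\dots,\infty\}$ and a holding cost $C^i>0$ per packet per slot. Its arrivals $A^i_n$ are i.i.d.\ Poisson with mean $\Lambda_i>0$. Its channel state $\mu^i_n$ is a stationary irreducible Markov chain on a finite set of positive numbers. All arrival and channel processes are independent. In~\cite{BKPS} the buffers are finite and the channel kernels are stochastically monotone. Our upper bounds need neither assumption, and our examples satisfy both.

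Sending $z$ packets in channel state $\mu$ costs user $i$ the energy $\mu f^i(z)$. An \emph{energy function} $f$ is a convex function on the nonnegative integers with $f(0)=0<f(1)$. We extend it to $[0,\infty)$ by linear interpolation. In slot $n$, having seen the past and the current backlogs and channel states, a (possibly randomized) policy chooses integers $0\le Z^i_n\le X^i_n$, at most $K$ of them positive. The queues start empty and evolve as
\begin{equation}
X^i_{n+1}=(X^i_n-Z^i_n+A^i_{n+1})\wedge M^i .
\end{equation}
The cost of the policy is
\begin{equation}
J=\limsup_{N\to\infty}\frac1N\sum_{n=0}^{N-1}\sum_{i=1}^L\E\big[\mu^i_nf^i(Z^i_n)+C^iX^i_n\big],
\end{equation}
and $J^*$ is its infimum over all policies. We write $\bar e_i$ and $\bar b_i$ for the upper time averages of $\E[\mu^i_nf^i(Z^i_n)]$ and $\E X^i_n$. Thus $J\le\sum_i(\bar e_i+C^i\bar b_i)$.

A Poisson variable $A$ with mean $\Lambda$ satisfies $\E[Ah(A)]=\Lambda\E h(A+1)$. If $y\le M$ packets are left in a finite buffer and $x'=(y+A)\wedge M$, the mean number of dropped packets is therefore
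\begin{equation}
\E(y+A-M)^+\le\E\big[A\mathbf 1\{A>M-y\}\big]=\Lambda\Pr(x'=M)\le\Lambda\,\E x'/M .
\label{eq:drop}
\end{equation}

We state Whittle's relaxation in terms of occupation measures. A \emph{local law} for user $i$ is a probability law $\nu_i$ of a triple $(x,\mu,z)$, with integers $0\le z\le x\le M^i$ and $\E x<\infty$, that is invariant. This means that if $A$ is a fresh arrival and $\mu'$ is drawn from the channel kernel at $\mu$, then $((x-z+A)\wedge M^i,\mu')$ has the same law as $(x,\mu)$. Its energy, backlog and request probability are
\[
e_i=\E_{\nu_i}[\mu f^i(z)],\qquad b_i=\E_{\nu_i}x,\qquad p_i=\nu_i(z>0).
\]
A family of local laws is \emph{feasible} if $\sum_ip_i\le K$. \emph{Whittle's bound} is
\begin{equation}
J_W=\inf\Big\{\sum_i(e_i+C^ib_i):\ \sum_ip_i\le K\Big\}.
\label{eq:relax}
\end{equation}
For finite buffers this is a linear program with one variable for each quadruple $(i,x,\mu,z)$. A Lagrange multiplier for its single coupling constraint separates it into the single user problems of~\cite{BKPS}.

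\begin{lemma}
\label{lem:relax}
The infimum in \eqref{eq:relax} is attained, and $J_W\le J^*$.
\end{lemma}
\begin{proof}
Take a policy of finite cost and average the laws of $(X^i_n,\mu^i_n,Z^i_n)$ over $n<N$. The mean backlogs stay bounded, so these averages are tight. As the space is countable, they converge in total variation along a subsequence. The limits are invariant and feasible, and by Fatou's lemma they cost no more than the policy. The same compactness argument applies to a minimizing sequence in \eqref{eq:relax}.
\end{proof}

Let $C_0=\frac12\sum_iC^i$ be the cost of holding half a packet in every queue. We define the \emph{price of the relaxation} as
\begin{equation}
G_K(f)=\sup\frac{J^*+C_0}{J_W+C_0},
\end{equation}
where the supremum is over all instances with the given $K$ and with $f^i=f$ for all $i$. Let $P_t$ denote a Poisson variable with mean $t$, and put
\begin{equation}
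\hat f(z)=\E f(P_1z),\qquad B(f)=\sup_{z=1,2,\dots}\hat f(z)/f(z).
\end{equation}
Jensen's inequality gives $B(f)\ge1$.

\begin{lemma}
\label{lem:growth}
$B(f)$ is finite if and only if $\sup_zf(2z)/f(z)$ is finite. If $B(f)\le B<\infty$ and $\alpha=\lceil2\log_2(2eB)\rceil$, then $f(kz)\le k^\alpha f(z)$ for all positive integers $k,z$.
\end{lemma}
\begin{proof}
Suppose that $f(2z)\le Df(z)$ for all $z$. For $k\ge2$ we get $f(kz)\le D^{\lceil\log_2k\rceil}f(z)\le k^{2\log_2D}f(z)$, so $B(f)$ is finite. Conversely, $\hat f(z)\ge f(2z)/(2e)$, so one may take $D=2eB$.
\end{proof}

\section{Virtual Queues and Amplified Service}
\label{sec:virtual}

\subsection{The Virtual Queues}

Fix a feasible family of local laws. User $i$ maintains a counter $x^i_n$, called its \emph{virtual queue}. It draws $x^i_0$ from the conditional law of $x$ under $\nu_i$ given $\mu^i_0$. In slot $n$ it draws a batch size $z^i_n$ from the conditional law of $z$ given $(x^i_n,\mu^i_n)$, and sets
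\[
x^i_{n+1}=(x^i_n-z^i_n+A^i_{n+1})\wedge M^i .
\]
The arrivals and channel states here are the real ones, but the virtual queue takes no notice of what is really transmitted. Consequently $(x^i_n,\mu^i_n,z^i_n)$ has law $\nu_i$ for every $n$, and these triples are independent across users. We say that user $i$ \emph{requests} slot $n$ if $z^i_n>0$. Let $\mathcal F_n$ be the history of the whole system up to and including the batch sizes of slot $n$, before that slot is allocated.

The rest of this section concerns a single user, whose index we omit.

\subsection{Two Moment Inequalities}

The first inequality says that large batches require a large backlog, whatever the channel does.

\begin{lemma}
\label{lem:batch}
Every local law satisfies $\E z^2\le\Lambda(2b+1)$.
\end{lemma}
\begin{proof}
Let $y=x-z$, $x'=(y+A)\wedge M$ and $h(x)=(x\wedge k)^2$. Since $x'$ has the law of $x$ and $y\le x'\le y+A$,
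\[
\E[h(x)-h(y)]=\E[h(x')-h(y)]\le\E[A(x'+y)]\le\Lambda(b+1)+\Lambda b .
\]
The last step uses $\E[Ax']=\Lambda\E[(y+A+1)\wedge M]$. The difference $h(x)-h(y)$ is nonnegative and tends to $x^2-y^2\ge z^2$ as $k\to\infty$. Fatou's lemma completes the proof.
\end{proof}

The second is Kingman's inequality~\cite{Kingman}, in a form that allows dependent increments.

\begin{lemma}
\label{lem:kingman}
Let $D_0=0$ and $D_{n+1}=(D_n+\zeta_n)^+$, where $\E[\zeta_n\mid D_n]=-d<0$ and $\operatorname{Var}\zeta_n\le\sigma^2$. Then $\frac1N\sum_{n<N}\E D_n\le\sigma^2/(2d)$ for every $N$.
\end{lemma}
\begin{proof}
Let $r_n=D_{n+1}-D_n-\zeta_n\ge0$. Then $\sum_{n<N}\E r_n=\E D_N+Nd\ge Nd$, and hence $\sum_{n<N}\E r_n^2\ge Nd^2$. Also $D_{n+1}^2+r_n^2=(D_n+\zeta_n)^2$. Taking expectations and summing gives
\[
2d\sum_{n<N}\E D_n\le N(\sigma^2+d^2)-\sum_{n<N}\E r_n^2\le N\sigma^2 .\qedhere
\]
\end{proof}

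\subsection{The Backlog under Amplified Service}

We now offer the real queue a random multiple of each virtual batch. The multiple may be zero, but its mean is slightly above one.

\begin{lemma}
\label{lem:backlog}
Let $\eta>0$ and $\theta=1+\eta$. Suppose that the user sends $Z_n\ge X_n\wedge(R_nz_n)$ packets, where $R_n\ge0$ is a real random variable generated in slot $n$. Suppose also that, on the event $\{z_n>0\}$,
\[
\E[R_n\mid\mathcal F_n]=\theta,\qquad \E[(R_n-\theta)^2\mid x_n,\mu_n,z_n]\le v .
\]
Then, for every $N$,
\begin{equation}
\frac1N\sum_{n<N}\E X_n+\frac12\le\Big(1+\eta+\frac v\eta\Big)\Big(b+\frac12\Big).
\label{eq:backlog}
\end{equation}
\end{lemma}
\begin{proof}
Define $D_n$ as in Lemma~\ref{lem:kingman}, with $\zeta_n=(\theta-R_n)z_n-\eta A_{n+1}$. We claim that
\begin{equation}
X_n\le\theta x_n+D_n\qquad\text{for all }n.
\label{eq:compare}
\end{equation}
This holds for $n=0$. If it holds for $n$, then
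\[
X_n-Z_n\le(X_n-R_nz_n)^+\le\theta(x_n-z_n)+\big(D_n+(\theta-R_n)z_n\big)^+ .
\]
If the virtual buffer overflows, then $X_{n+1}\le M=x_{n+1}$ and \eqref{eq:compare} holds for $n+1$. Otherwise $x_{n+1}=x_n-z_n+A_{n+1}$, and
\[
X_{n+1}\le\theta x_{n+1}+\big(D_n+(\theta-R_n)z_n\big)^+-\eta A_{n+1}\le\theta x_{n+1}+D_{n+1}.
\]
This proves the claim.

We have $\E[\zeta_n\mid\mathcal F_n]=-\eta\Lambda$. The arrival $A_{n+1}$ is independent of $(R_n,z_n)$, so Lemma~\ref{lem:batch} gives $\operatorname{Var}\zeta_n\le v\Lambda(2b+1)+\eta^2\Lambda$. By Lemma~\ref{lem:kingman}, the average of $\E D_n$ over $n<N$ is at most $(v/\eta)(b+\frac12)+\eta/2$. Adding $\theta b+\frac12$ yields \eqref{eq:backlog}.
\end{proof}

The choice of $\theta x_n$ in \eqref{eq:compare} is what removes the channel from the estimate. The surplus service is available only at requests, which can be spaced very irregularly. The comparison with $\theta x_n$ credits this surplus at the arrival times, and so produces the same negative drift in every slot.

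\section{The Lottery Policy and Its Performance}
\label{sec:lottery}

\subsection{One Channel}

Let $K=1$ and $0<\varepsilon\le1$. In each slot the \emph{lottery policy} does the following, using fresh independent randomness.
\begin{enumerate}
\item A requesting user $i$ takes $k$ tickets with probability $e^{-p_i}p_i^{k-1}/k!$ for $k\ge1$, and no ticket with the remaining probability $1-(1-e^{-p_i})/p_i$. The other users take no tickets.
\item The base station adds a Poisson number of blank tickets, with mean $1-\sum_ip_i$. Let $T$ be the total number of tickets. If $T\ge1$, one ticket is drawn uniformly.
\item If this ticket belongs to user $i$, then that user sends $X^i_n\wedge(R^i_nz^i_n)$ packets, where $R^i_n=\lfloor(1+\varepsilon)T+U\rfloor$ and $U$ is uniform on $[0,1)$. Every user who has not won stays silent and has $R^i_n=0$.
\end{enumerate}
Each user thus needs only its own state and, when it wins, the number $T$.

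\begin{lemma}
\label{lem:poisson}
Let $Q^i$ equal $T$ if user $i$ wins slot $n$, and $0$ otherwise. On the event that user $i$ requests the slot, $\E[Q^i\mid\mathcal F_n]=1$, and the conditional law of $Q^i$ given $(x^i_n,\mu^i_n,z^i_n)$ is Poisson with mean one.
\end{lemma}
\begin{proof}
Let $T^i$ be the number of tickets of user $i$. Given $\mathcal F_n$ and all ticket counts, $Q^i$ has mean $T^i$. For a requesting user, $T^i$ has mean $\sum_{k\ge1}ke^{-p_i}p_i^{k-1}/k!=1$. This proves the first claim.

Unconditionally, the $T^j$ are independent Poisson variables with means $p_j$. So $T$ is Poisson with mean one, and user $i$ wins with probability $p_i$ given $T=k\ge1$. Only a requesting user can win, so $\Pr(Q^i=k\mid z^i_n>0)=e^{-1}/k!$ for $k\ge1$. The lottery uses the state of user $i$ only through its request, and the other users' states are independent of it. The second claim follows.
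\end{proof}

\begin{theorem}
\label{thm:user}
Let $K=1$. For arbitrary energy functions and any feasible family of local laws, the lottery policy satisfies, for every user $i$,
\begin{align}
\bar e_i&\le\E_{\nu_i}\Big[\mu\big((1-\varepsilon)\hat f^i(z)+\varepsilon\hat f^i(2z)\big)\Big],\label{eq:userE}\\
\bar b_i+\tfrac12&\le\big(4+\varepsilon+\varepsilon^{-1}\big)\big(b_i+\tfrac12\big).\label{eq:userB}
\end{align}
\end{theorem}
\begin{proof}
Given $Q^i=k$, the multiplier $R=R^i_n$ lies in $[k,2k]$ and has mean $(1+\varepsilon)k$. By convexity, the conditional mean of $f^i(Rz)$ is at most $(1-\varepsilon)f^i(kz)+\varepsilon f^i(2kz)$. Lemma~\ref{lem:poisson} now gives \eqref{eq:userE}.

Among integer variables with a given mean, the one supported on two adjacent integers has the least variance. Comparison with $k+\mathrm{Binomial}(k,\varepsilon)$ gives $\operatorname{Var}(R\mid Q^i=k)\le k\varepsilon(1-\varepsilon)$. Hence, given the state of a requesting user,
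\begin{equation}
\operatorname{Var}R\le(1+\varepsilon)^2+\varepsilon(1-\varepsilon)=1+3\varepsilon .
\label{eq:var}
\end{equation}
Also $\E[R\mid\mathcal F_n]=1+\varepsilon$ by Lemma~\ref{lem:poisson}. Lemma~\ref{lem:backlog} with $\eta=\varepsilon$ and $v=1+3\varepsilon$ gives \eqref{eq:userB}.
\end{proof}

For the rest of this section, assume that $B=\max_iB(f^i)$ is finite, and let $\alpha$ be as in Lemma~\ref{lem:growth}. Note that $\alpha\ge5$. From \eqref{eq:userE} we get $\bar e_i\le(1+2^\alpha\varepsilon)Be_i$, so the energy factor tends to $B$ as $\varepsilon\to0$. We next balance energy against backlog.

\begin{theorem}
\label{thm:one}
Let $K=1$, $B<\infty$ and $G=B+(4\alpha+1)^2$. For a suitable $\varepsilon$ depending only on $B$, the lottery policy satisfies $\bar e_i\le Ge_i$ and $\bar b_i+\frac12\le G(b_i+\frac12)$ for every $i$. If the local laws are optimal in \eqref{eq:relax}, then
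\begin{equation}
J+C_0\le G\,(J_W+C_0)\le G\,(J^*+C_0).
\label{eq:main}
\end{equation}
If $f^i(z)=z^2$ for all $i$, the same holds with $G=6.2$.
\end{theorem}
\begin{proof}
Put $\ell=4\alpha$, $\varepsilon=1/(B+\ell)$ and $\pi_k=e^{-1}/k!$, and write $f=f^i$. Given $Q^i=k\le\ell$, the multiplier $R$ is $k+1$ with probability $\varepsilon k$ and is $k$ otherwise. Since $\pi_k=(k+1)\pi_{k+1}$,
\begin{align*}
\E f(Rz)&\le\sum_{k\le\ell}\pi_k\big[f(kz)+\varepsilon kf((k+1)z)\big]+\sum_{k>\ell}\pi_kf(2kz)\\
&\le\big(1+\varepsilon\ell(\ell+1)\big)\hat f(z)+f(z)\sum_{k>\ell}\frac{(2k)^\alpha}{k!}.
\end{align*}
For $k>\ell\ge20$ we have $(2k)^\alpha/k!\le\big(e(2k)^{1/4}/k\big)^k\le2^{-k}$. The energy factor is therefore at most $B+\ell(\ell+1)+1\le G$. The backlog factor in \eqref{eq:userB} is at most $B+\ell+5\le G$.

For quadratic energy, \eqref{eq:var} gives $\E R^2\le2+5\varepsilon+\varepsilon^2$. At $\varepsilon=0.7$ this equals $5.99$, and the backlog factor is less than $6.13$. In both cases \eqref{eq:main} follows by summing over the users and applying Lemma~\ref{lem:relax}.
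\end{proof}

Every local law has $b_i\ge1-e^{-\Lambda_i}$. If all arrival rates are at least $\Lambda_{\min}$, then \eqref{eq:main} therefore implies
\[
J\le\Big(G+\frac{G-1}{2(1-e^{-\Lambda_{\min}})}\Big)J^* .
\]
For quadratic energy and $\Lambda_i\ge1$, which includes the quadratic case simulated in~\cite{BKPS}, this gives $J\le11J^*$ for any number of users and any independent Markov channels.

\subsection{Several Channels}

For general $K$ we concentrate the effect of overload on a small set of users. At time zero, each user draws an independent \emph{rank} $u_i$, uniform on $(0,1)$, and sets $\varepsilon_i=\min\{1,1/(u_i^2K)\}$. In a slot with $S$ requests, the \emph{ranked lottery policy} divides the requesting users into at most $K$ groups, by a rule that depends only on their identities and ranks.
\begin{itemize}
\item If $S\le K$, every group is a singleton.
\item If $K<S\le2K$, the $2(S-K)$ users of lowest rank form pairs, and the others are singletons.
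\item If $S>2K$, there are $K$ groups, each of size at most $\lceil S/K\rceil$.
\end{itemize}
One member of each group is chosen uniformly. If user $i$ is chosen from a group of size $g$, it sends $X^i_n\wedge\big(g(1+\chi)z^i_n\big)$ packets, where $\chi$ is a fresh Bernoulli variable with mean $\varepsilon_i$.

\begin{theorem}
\label{thm:many}
Let $B<\infty$. There is a constant $c$, depending only on $B$, such that for every $K\ge1$ and every feasible family of local laws, the ranked lottery policy satisfies
\[
\bar e_i\le\Big(1+\frac c{\sqrt K}\Big)e_i,\qquad
\bar b_i+\tfrac12\le\Big(1+\frac c{\sqrt K}\Big)\big(b_i+\tfrac12\big)\qquad\text{for all }i.
\]
For optimal local laws, \eqref{eq:main} thus holds with $G=1+c/\sqrt K$.
\end{theorem}
\begin{proof}
Below, $c_1,c_2,\dots$ depend only on $\alpha$. Include the ranks in $\mathcal F_0$. Fix $i$, condition on $u_i=u$, and write $\varepsilon=\varepsilon_i$. Given that user $i$ requests a slot, the size $g$ of its group is independent of $(x^i_n,\mu^i_n,z^i_n)$. We first show that, under this conditioning,
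\begin{equation}
\E[g^\alpha-1]\le c_1\varepsilon^3 .
\label{eq:group}
\end{equation}

Let $S_-$ and $S_+$ count the other requesting users of lower and of higher rank, so that $S=1+S_-+S_+$. If $g>1$, then either $S_-+1\le2(S-K)$ or $S>2K$. In both cases $S_-+2S_+\ge2K-1$. The variable $S_-+2S_+$ is a sum of independent terms in $[0,2]$. Its mean is at most $(2-u)K$ and its variance is at most $4K$. When $u^2K\ge4$, the event $g>1$ forces it to exceed its mean by at least $uK-1\ge uK/2$. Bernstein's inequality then gives
\[
\Pr(g>1)\le\exp\Big(-\frac{(uK/2)^2}{8K+2uK/3}\Big)\le e^{-u^2K/36}.
\]
Moreover $g\le1+(S-1)/K$ and $\E e^{(S-1)/K}\le\exp\big(K(e^{1/K}-1)\big)\le e^{e-1}$, so $\E g^{2\alpha}\le c_2$. For $u^2K\ge4$, the Cauchy--Schwarz inequality bounds the left side of \eqref{eq:group} by $\sqrt{c_2}\,e^{-u^2K/72}\le c_1(u^2K)^{-3}$. For $u^2K<4$ we have $\varepsilon\ge1/4$, and the moment bound alone suffices. This proves \eqref{eq:group}.

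The user is chosen with probability $1/g$. By Lemma~\ref{lem:growth}, its mean energy in any slot is at most
\[
\E[g^{\alpha-1}]\,\E[(1+\chi)^\alpha]\,e_i\le(1+c_3\varepsilon)e_i .
\]

For the backlog we count only a fraction $\varepsilon$ of the extra service, which keeps the variance small. Let $R=g(1+\varepsilon\chi)$ if the user is chosen, and $R=0$ otherwise. The user sends at least $X^i_n\wedge(Rz^i_n)$ packets, and $\E[R\mid\mathcal F_n]=1+\varepsilon^2$. Further,
\[
\operatorname{Var}R=(1+2\varepsilon^2+\varepsilon^3)\,\E g-(1+\varepsilon^2)^2\le4\,\E[g-1]+\varepsilon^3\le c_4\varepsilon^3 .
\]
Lemma~\ref{lem:backlog} with $\eta=\varepsilon^2$ gives the backlog factor $1+\varepsilon^2+c_4\varepsilon$.

Both estimates hold for every finite horizon, so they can be integrated over $u$. The theorem follows because $\int_0^1\min\{1,1/(u^2K)\}\,du\le2/\sqrt K$.
\end{proof}

\section{Tightness of the Bounds}
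\label{sec:tight}

The Poisson variable in our bounds is forced by the problem. Suppose that each user occasionally suffers a long fade. The relaxation lets a user in a fade transmit in every slot. In the real system the number of users in a fade is nearly Poisson, and they must share the channels for as long as the fades last. For a positive integer $m$, put
\[
F_K(m)=\E\Big[(P_K\wedge K)\,f\big(m\max\{1,P_K/K\}\big)\Big].
\]
In particular, $F_1(m)=\hat f(m)$.

\begin{lemma}
\label{lem:lower}
Let $f$ be any energy function, let $\delta>0$ and $F<F_K(m)$. There is an instance with identical users, finite buffers and stochastically monotone two-state channels, together with a feasible family of local laws, such that
\[
\sum_ie_i\le Kf(m)+\delta,\qquad\sum_iC^i\big(b_i+\tfrac12\big)\le\delta,\qquad J^*\ge F .
\]
\end{lemma}
\begin{proof}
For $L>K$, let $\Lambda=m-1/L$ and $\rho=K/L-1/L^2$. Define
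\[
\varphi(0)=0,\qquad\varphi(j)=(j\wedge K)\,f\Big(\frac{j\Lambda}{j\wedge K}\Big)\quad(j\ge1).
\]
Let $S$ be binomial with parameters $L$ and $\rho$. As $L\to\infty$, $S$ converges in law to $P_K$. By Fatou's lemma we can fix $L$ so that $\E\varphi(S)\ge F$.

Each channel has a bad state $1$ and a good state $\mu_0\in(0,1)$, where $L\mu_0f(mL^2)\le\delta$. In each slot, the channel is redrawn with probability $1/H$ and otherwise keeps its state. A redrawn channel is bad with probability $\rho$. This kernel is stochastically monotone. The holding cost $C$, the buffer size $M$ and the parameter $H$ are chosen below.

\emph{The local laws.} Let a user send up to $m$ packets in every bad slot. In a good slot, let it send up to $mL^2$ packets with probability $1/L^2$, and none otherwise. Take the local law of this rule, obtained as in Lemma~\ref{lem:relax}. Its request probability is at most $\rho+1/L^2=K/L$, and the total energy is at most $Kf(m)+\delta$. In either channel state, the service offered has mean $m$ and variance at most $m^2L^2$. Lemma~\ref{lem:kingman}, applied to the backlog left after each transmission, gives
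\[
b_i\le b_0:=m+L(m+m^2L^2)/2
\]
for all $H$ and $M$. Set $C=\delta/(L(b_0+\frac12))$.

\emph{The lower bound.} Let $s(j)$ be the right derivative of $f$ at $j\Lambda/(j\wedge K)$, and let $s^*=\max_{1\le j\le L}s(j)$. Choose finite $H$ and $M$ with $s^*(L/H+\Lambda/M)\le C$.

Consider any policy. Let $S_n$ be the number of bad channels in slot $n$. Put $s^i_n=s(S_n)$ if channel $i$ is bad, and $s^i_n=0$ otherwise. At most $S_n\wedge K$ users with bad channels transmit. By Jensen's inequality and the supporting line of $f$, the energy spent in slot $n$ is at least
\begin{equation}
\varphi(S_n)+\sum_is^i_n(Z^i_n-\Lambda).
\label{eq:support}
\end{equation}
Now $Z^i_n$ equals $X^i_n-X^i_{n+1}+A^i_{n+1}$ minus the number of dropped packets. Also $s^i_{n+1}=s^i_n$ unless some channel is redrawn. That event has probability at most $L/H$ and is independent of $X^i_{n+1}$. Together with \eqref{eq:drop}, this gives
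\[
\E[s^i_n(Z^i_n-\Lambda)]\ge\E[s^i_nX^i_n-s^i_{n+1}X^i_{n+1}]-s^*\Big(\frac LH+\frac\Lambda M\Big)\E X^i_{n+1}.
\]
The first term on the right telescopes to a bounded sum, and the second is covered by the holding cost. Averaging \eqref{eq:support} over time gives $J\ge\E\varphi(S)\ge F$.
\end{proof}

In this instance, a policy with $\bar b_i+\frac12\le D(b_i+\frac12)$ for all $i$ has total energy at least $F-D\delta$. So for $K=1$, no energy factor below $B(f)$ can be guaranteed with any constant backlog factor $D$. We can now collect the upper and lower bounds.

\begin{theorem}
\label{thm:price}
Let $f$ be an energy function and $B=B(f)$.
\begin{enumerate}
\item If $B<\infty$, then $B\le G_1(f)\le B+O(\log^22B)$, with an absolute implied constant. For $f(z)=z^2$, $2\le G_1(f)\le6.2$.
\item If $B<\infty$ and $f$ is not linear, there are constants $c,c'>0$, depending only on $f$, such that $1+c'/\sqrt K\le G_K(f)\le1+c/\sqrt K$ for all $K$.
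\item If $B=\infty$, then $G_K(f)=\infty$ for all $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Theorems~\ref{thm:one} and~\ref{thm:many}. Lemma~\ref{lem:lower} gives $G_K(f)\ge F_K(m)/(Kf(m))$ for every $m$. For $K=1$ this proves the first part.

If $f$ is not linear, there is an $m$ with $a:=m\big(f(m+1)-f(m)\big)-f(m)>0$. For $j>K$, convexity gives $Kf(mj/K)\ge jf(m)+a(j-K)$. Hence $F_K(m)\ge Kf(m)+a\,\E(P_K-K)^+$. The second part follows from
\begin{equation}
\E(P_K-K)^+=Ke^{-K}K^K/K!\ge\sqrt K/e .
\label{eq:stirling}
\end{equation}
The third part follows from $F_K(m)\ge K\Pr(P_K=2K)f(2m)$ and Lemma~\ref{lem:growth}.
\end{proof}

Finally, the term $C_0$ cannot be omitted from the definition of $G_1(f)$. Take constant channels $\mu=1$, and $M^i=C^i=1$, $\Lambda_i=1/L$. Sending each packet at once is feasible in the relaxation, so $J_W\le1+f(1)$. As $L\to\infty$, the number of users that receive a packet during $t$ given slots converges in law to $P_t$. At most $t$ of them are served in those slots. By \eqref{eq:stirling}, $\liminf_{L\to\infty}J^*\ge\sqrt t/e$ for every $t$, so $J^*/J_W$ is unbounded.

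\section{Comparison with the Whittle Index Policy}
\label{sec:whittle}

\subsection{The Dynamic Programming Equation and the Packet Rule}

Fix an integer $k\ge2$, and put $m=3k^2$ and $H=16m$. We consider one user with $f(z)=z^2$, arrival rate $\Lambda=1/4$, a small holding cost $C<1$ and buffer size $M=\lceil C^{-2}\rceil$. The channel has a good state $1$ and a bad state $k$, and changes state with probability $1/H$ in each slot. This instance satisfies all the assumptions of~\cite{BKPS}.

Let $\kappa\ge0$ be a charge for being active; it is $-\lambda$ in the notation of~\cite{BKPS}. The dynamic programming equation is
\begin{equation}
\beta+V(x,\mu)=Cx+\min\Big\{\bar V(x,\mu),\ \kappa+\min_{0\le z\le x}\big[\mu z^2+\bar V(x-z,\mu)\big]\Big\}.
\label{eq:dp}
\end{equation}
Here $\beta$ is the optimal average cost, $\bar V(y,\mu)=\E[V(y+A,\mu')\mid\mu]$, and $V(x,\mu)=V(M,\mu)$ for $x>M$. From every state and under every action, the state $(M,1)$ is reached in one step with probability bounded away from zero. The dynamic programming operator is therefore a span contraction~\cite{Puterman}. Up to an additive constant, $V$ is unique, is continuous in $\kappa$, and is the limit of value iteration.

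Activity is optimal when $\kappa=0$, since $z=0$ is allowed. For large $\kappa$, the relative value function of the policy that never transmits solves \eqref{eq:dp}, and passivity is strictly better. So there is a largest charge $\kappa(x,\mu)$ at which activity is optimal. It is also the largest charge at which the two actions tie, and hence $-\kappa(x,\mu)$ is the index defined in~\cite{BKPS}. The policy of~\cite{BKPS} transmits when $\kappa(x,\mu)>0$, and sends a number $z$ that attains the inner minimum in \eqref{eq:dp} at the charge $\kappa(x,\mu)$. Our argument does not use indexability, and applies however ties are broken.

For $j\ge1$, the \emph{reference queue} $j$ has an infinite buffer. It sends exactly $j$ packets in each good slot in which it holds at least $j$, and is otherwise silent. Since $\Lambda<j/2$, this queue and the channel form an irreducible, aperiodic, positive recurrent chain. Its mean backlog $w_j$ is finite and does not depend on $C$. The user can imitate it by sending $X_n\wedge j$ packets whenever it transmits, and then never has a larger backlog. Hence
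\begin{equation}
\beta\le(\kappa+j^2)\Lambda/j+Cw_j .
\label{eq:ref}
\end{equation}

\subsection{Properties of the Value Function and the Index}

A high charge leads to a large batch.

\begin{lemma}
\label{lem:large}
$V$ is nondecreasing in $x$ and in $\mu$. If $\kappa>0$ and activity is optimal at $(x,1)$, then every optimal $z$ is positive, and either $z=x$ or $9z^3\ge\kappa$.
\end{lemma}
\begin{proof}
We show that value iteration, started from zero, preserves monotonicity and the inequality
\begin{equation}
V(x+z,\mu)-V(x,\mu)\le(z^2+2z)\big(V(x,\mu)-V(x-1,\mu)\big),\qquad x,z\ge1 .
\label{eq:ratio}
\end{equation}
These properties pass from $V$ to $\bar V$; for monotonicity in $\mu$ this uses $1/H\le1/2$. The next iterate $V'$ is then nondecreasing in $\mu$. Suppress $\mu$, and let $x\ge1$, $z\ge0$ and $x+z\le M$.

If passivity is optimal at $x$, use it at $x-1$ and $x+z$ as well. This gives
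\begin{equation}
V'(x)-V'(x-1)\ge C+\bar V(x)-\bar V(x-1),\qquad V'(x+z)-V'(x)\le Cz+\bar V(x+z)-\bar V(x).
\label{eq:passive}
\end{equation}
Otherwise some $z'\ge1$ is optimal at $x$. Send $z'-1$ packets at $x-1$, and $z'+z$ packets at $x+z$. This gives
\begin{equation}
V'(x)-V'(x-1)\ge C+\mu(2z'-1),\qquad V'(x+z)-V'(x)\le Cz+\mu(2zz'+z^2).
\label{eq:active}
\end{equation}
In both cases the first bound is positive, and the second is at most $z^2+2z$ times the first. The case $x+z>M$ follows because $V'$ is constant from $M$ onwards. This completes the induction.

Now let activity with $z$ packets be optimal at $(x,1)$. Since $\kappa>0$, we have $z\ge1$. Suppose that $y=x-z\ge1$. Comparison with sending $z+1$ packets gives $\bar V(y)-\bar V(y-1)\le2z+1$. Comparison with passivity, and \eqref{eq:ratio} for $\bar V$, give
\[
\kappa\le\bar V(y+z)-\bar V(y)\le(z^2+2z)(2z+1)\le9z^3 .\qedhere
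\]
\end{proof}

\begin{lemma}
\label{lem:positive}
For all small $C$, we have $\kappa(x,1)>0$ for every $1\le x\le M$.
\end{lemma}
\begin{proof}
We show that activity is optimal at the charge $\kappa=C/4$. Let $\Delta(x,\mu)=V(x,\mu)-V(x-1,\mu)$. By \eqref{eq:passive} and \eqref{eq:active},
\[
\Delta(x,\mu)\ge C+\min\{1,\ \E\Delta(x+A,\mu')\},\qquad1\le x\le M .
\]
Let $h(x)=\min\{1+C/2,\ C(M-x)\}$, so that $\E h(x+A)\ge h(x)-C/4$. If $d=\inf(\Delta-h)$ were negative, it would be attained at some $x\le M$. At that state we would have $\Delta\ge\min\{1+C,\ h+d+3C/4\}>h+d$, which is a contradiction. So $\Delta\ge h$.

For $x\le M-2/C$, it follows that $\bar V(x,1)-\bar V(x-1,1)\ge1+C/4$. Sending one packet is then at least as good as passivity. For $x>M-2/C$, suppose that passivity is optimal. Monotonicity gives $\bar V(x,1)\ge V(x,1)$, so $\beta\ge Cx>1/C-2$. For small $C$ this contradicts \eqref{eq:ref} with $j=1$.
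\end{proof}

A moderately long queue already has a high index charge.

\begin{lemma}
\label{lem:index}
For each fixed $x\ge m$, we have $\kappa(x,1)\ge m^2$ for all small $C$.
\end{lemma}
\begin{proof}
Take $\kappa=m^2$, and suppose that passivity is strictly better at $(x,1)$ along a sequence $C\to0$. Let $\nu_C$ be the stationary law of a policy that attains the minimum in \eqref{eq:dp}, and let $b_C$ be its mean backlog. Call a transmission of $z\ge1$ packets \emph{irregular} unless $z=m$ and $\mu=1$. The quantity
\[
m^2+\mu z^2-2mz=(z-m)^2+(\mu-1)z^2
\]
is zero for a regular transmission and at least one for an irregular one. By \eqref{eq:drop}, the throughput is at least $\Lambda(1-C^2b_C)$. Comparing the cost $\beta$ of this policy with \eqref{eq:ref} for $j=m$, we obtain
\[
(C-2m\Lambda C^2)\,b_C+\nu_C(\text{irregular})\le Cw_m .
\]
Thus a subsequence of the $\nu_C$ converges to a local law $\nu$ for the infinite buffer. This law has mean backlog at most $w_m$, makes no irregular transmissions, and sends nothing in state $(x,1)$.

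Run the virtual queue $x_n$ of $\nu$. Run also the reference queue $m$, denoted $x'_n$, with the same initial state, arrivals and channel. By induction, $x_n-x'_n$ is a nonnegative multiple of $m$. Since $\E x_n\le w_m\le\liminf_n\E x'_n$, we get $\Pr(x_n\ne x'_n)\to0$. The probability of the event $\{x_n=x'_n=x,\ \mu_n=1\}$ therefore has a positive limit. On this event $x_{n+1}-x'_{n+1}=m$, which is a contradiction.
\end{proof}

\subsection{The Cost of the Packet Rule}

\begin{theorem}
\label{thm:rule}
For every $k\ge2$ and all sufficiently small $C$, the policy of~\cite{BKPS} has cost $J\ge\frac k5(J^*+C_0)$ on the above instance.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:large} and~\ref{lem:positive}, the policy sends at least one packet in every good slot in which the queue is not empty. Its backlog is thus at most that of reference queue $1$. So there is an $x_0$, independent of $C$, such that the backlog exceeds $x_0$ in at most a fraction $1/(32k)$ of the slots. By \eqref{eq:drop}, the throughput tends to $1/4$ as $C\to0$.

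For small $C$, Lemma~\ref{lem:index} gives $\kappa(x,1)\ge m^2\ge9k^3$ for all $m\le x\le x_0$. By Lemma~\ref{lem:large}, at least $k$ packets are sent in each of these states. Call a packet \emph{cheap} if its share $\mu z$ of the energy of its batch is less than $k$. A cheap packet is sent in a good slot, in a batch of fewer than $k$ packets, from a backlog above $x_0$ or below $m$.

Cheap packets sent from above $x_0$ have rate at most $1/32$. For the others, consider a maximal run of good slots. Each packet sent from a backlog below $m$ lowers $X\wedge m$ by one, and each arrival raises $X\wedge m$ by at most one. The number of such packets in the run is therefore at most $m$ plus the number of arrivals during the run. Runs begin at rate $1/(2H)$, so these packets have rate at most $m/(2H)+\Lambda/2=5/32$.

The remaining packets have rate at least $1/16-o(1)$, and each costs at least $k$. Hence $J\ge k/16-o(1)$ as $C\to0$. On the other hand, \eqref{eq:ref} with $\kappa=0$ and $j=1$ gives $J^*+C_0\le1/4+o(1)$.
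\end{proof}

The index is the most that a user would be willing to pay for a slot. The rule of~\cite{BKPS} treats it as the price of all future slots, so a long queue is emptied in a few expensive batches even when the channel is free. The lottery policy scales its batches by the contention that actually occurs. On the same instances it satisfies $J+C_0\le6.2(J^*+C_0)$.

\section{Conclusions}
\label{sec:concl}

With half a packet added to each backlog, the worst-case loss from Whittle's relaxation of opportunistic scheduling is governed by the energy function and the number of channels. It is finite exactly when $B(f)$ is finite. It is then $B(f)$ up to a lower order term for one channel, and $1+\Theta(1/\sqrt K)$ for $K$ channels and nonlinear $f$. Lotteries among independently computed single user policies achieve the upper bounds. They give a precise form to the intuition of~\cite{BKPS} that a user should send more when it is served, although the rule proposed there can be arbitrarily far from optimal.

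Some questions remain. The exact price for quadratic energy lies between $2$ and $6.2$. For exponential energy, Theorem~\ref{thm:user} still applies, but a constant-factor guarantee relative to $J^*$ would need a stronger lower bound than Whittle's. The same is true of a purely multiplicative guarantee for users with very light traffic. Finally, our policies use randomization and virtual queues. We do not know whether a deterministic index of the current backlog and channel state can match them under Markov fading.

\end{document}
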